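\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\I}{\mathcal I}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Vh}{\widehat V}
\newcommand{\Vpf}{V^{\mathrm{pf}}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Overlearning Threshold of Neural Network Policies\\ for Risk--Reward Drift Control with Additive Noise}
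\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the capacity of a class of feedback policies can grow with the training sample before direct policy training stops converging. We consider Lipschitz risk--reward objectives on a fixed horizon with $M$ intervention times, a $d$-dimensional state, a bounded controlled drift, and additive noise made of a nondegenerate Brownian motion and an independent finite-variation part. A policy is fitted to $K$ scenario paths from a class of $e^P$ Borel maps, which may be arbitrarily discontinuous. As $K,M\to\infty$, the empirical objective converges uniformly over the class whenever
\[
P=o\big(K\min\{M,K^{2/d}\}\big).
\]
For a scalar state and $M\ge K^2$ this allows $P=o(K^3)$, whereas the usual counting bound requires $P=o(K)$. The order is exact. For every such problem without moment dependence, a suitable class whose capacity is a large multiple of the threshold brings the empirical optimum arbitrarily close to the value of perfect foresight. Both regimes occur for ReLU networks of fixed depth at least six with weights of logarithmic precision, which locates their transition up to a logarithmic factor. The proof combines a multiscale decomposition of the policy with regularization by noise.
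\end{abstract}

\noindent\textbf{Keywords.} neural networks, discontinuous feedback, overlearning, uniform law of large numbers, regularization by noise

\medskip
\noindent\textbf{MSC2020.} 93E20, 68T07, 60H50, 68Q32

\section{Introduction}

Many stochastic control problems are now solved by writing the feedback policy as a neural network (NN) and maximizing its average performance over a finite set of scenario paths \cite{HE,Bu,VFL,CD}. The user must choose the size of the network and the number of paths. Bang--bang rules with intricate switching boundaries call for large networks, while paths can be scarce or expensive.

The two iterated limits are understood. Chen and Dang \cite{CD} study risk--reward problems whose optimal feedback may be discontinuous. They obtain convergence of the empirical optimum to the true value when the sample size grows first and the capacity second; see \cite{VFL} for continuous optimal feedback. Reppen and Soner \cite{RS} show that the opposite order produces \emph{overlearning}. A large network recognizes each training path and acts on its future, so the empirical optimum approaches the value of anticipative control.

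Between these limits there are sufficient conditions. They use the pseudo-dimension of the policy class \cite{NJ}, the Rademacher complexity of the pathwise rewards \cite{RS}, size constraints in backward schemes \cite{HPBL}, or regularization of the training problem \cite{BCR}. Recent work also gives error bounds for random feature policies \cite{HFG} and approximation estimates on a fixed time grid \cite{BCSW}. For an unregularized class of $e^P$ policies and $K$ paths, the standard estimate is of order $\sqrt{P/K}$. It says nothing once $P$ exceeds $K$.

This paper locates the transition for problems in which the control acts on the drift and the noise is additive and nondegenerate. With $M$ intervention times and a state in $\R^d$, it occurs at
\begin{equation}\label{eq:Pc}
P_c=K\min\{M,K^{2/d}\}.
\end{equation}
This quantity has a simple interpretation. To steer one path separately, a policy must distinguish it from neighbours at distance about $K^{-1/d}$. Brownian motion covers that distance in time $K^{-2/d}$. The instruction for each of the $K$ paths must therefore be stored about $\min\{M,K^{2/d}\}$ times.

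The difficulty is to exclude every cheaper way of overlearning. As emphasized in \cite{CD}, a policy is evaluated at moving inputs that it generates itself. A discontinuous policy chosen with knowledge of the sample might guide the paths into positions where they are easier to distinguish, or amplify a small influence through the recursion. We prove that neither mechanism lowers the threshold.

Under Assumption~\ref{ass}, the results are the following.
\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=2pt]
\item For any class of $e^P$ Borel policies, the estimation error is governed by the effective dimension $D=P^{d/(d+2)}+P/M$ in place of $P$ (Theorem~\ref{thm:est}). It tends to zero if $K,M\to\infty$ and $P=o(P_c)$. The objective may be path dependent and may involve an auxiliary variable and moments. A variant covers infinite classes of policies with slope $o(M)$.
\item If the classes also approximate all continuous policies, the empirical optimum and the true performance of the trained policy both converge to the optimal value in this joint limit (Theorem~\ref{thm:cons}). We assume neither that an optimal policy exists nor anything about its discontinuities.
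\item For every objective without moment dependence, some class with $P=O_\varepsilon(P_c)$ comes within $\varepsilon$ of the perfect-foresight value on the sample, for large $K$ and $M$ (Theorem~\ref{thm:over}). When the advantage of foresight is bounded away from zero, $P=o(P_c)$ is therefore necessary and sufficient for the uniform law of large numbers to hold for all classes of capacity $P$ (Corollary~\ref{cor:iff}).
\item For ReLU networks of width $n$ and fixed depth at least six, with weights of order $\log n$ bits, training is consistent if $n^2\log n=o(P_c)$. It attains perfect foresight on the sample if $n^2/P_c\to\infty$ and there is no moment dependence (Corollary~\ref{cor:nn}).
\end{itemize}
To our knowledge, no earlier result identifies this threshold or gives a uniform law for arbitrary finite classes of feedback policies with $P\gg K$.

Several ideas come from the theory of regularization by noise. Estimating integrals along Brownian paths uniformly over Lipschitz perturbations is due to Davie \cite{Da}; see also \cite{CG}. Our martingale decomposition is a discrete form of the It\^o--Tanaka trick \cite{FGP}. Comparing an anticipating solution with a stochastic flow follows Shaposhnikov \cite{Sh}, and we use a flow estimate of Mohammed, Nilssen and Proske \cite{MNP}. These works, like the analysis of the Euler scheme in \cite{DGL}, concern a drift fixed in advance. Here the drift is selected after $K$ paths have been observed, and we control that selection scale by scale, in the manner of Dudley's chaining \cite{Du}.

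\section{Problem formulation}

\subsection{Intervention times and controlled dynamics}

The horizon is $[0,1]$ and the intervention times, or dates, are $t_m=mh$ with $h=1/M$. The exogenous input is an $\R^d$-valued process $Y$. Besides the state $W_m\in\R^d$, we record accumulated quantities $Q_m\in\R^{d_c}$, such as total withdrawals. Write $Z_m=(W_m,Q_m)$ and $f=(b,c)$, where $b$ is the drift of the state and $c$ is the accumulation rate. Given actions $a_m$ in a set $A$, let $Z_0=0$ and
\begin{equation}\label{eq:dyn}
Z_{m+1}=Z_m+h\,f(t_m,W_m,a_m)+\big(Y_{t_{m+1}}-Y_{t_m},\,0\big),\qquad 0\le m<M.
\end{equation}
A \emph{policy} is a Borel map $\pi:[0,1]\times\R^d\to A$, applied through $a_m=\pi(t_m,W_m)$.

The performance vector is $S=(Z_m)_{m=0}^M$, with norm $\|S\|=\max_m|Z_m|$. We denote it by $S(a,Y)$ for an action sequence $a$. For a policy we denote it by $S^\pi$, and its state component by $W^\pi$.

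\subsection{Risk--reward objective}

Following \cite{CD}, the criterion $\Hc$ may depend on an auxiliary variable $\xi\in\Xi$ and on the mean of a finite-dimensional statistic $\Psi$:
\[
V(\xi,\pi)=\E\,\Hc\big(\xi,S^\pi,\E\Psi(S^\pi)\big),\qquad V^*=\sup_{\xi,\pi}V(\xi,\pi).
\]
If $\Hc$ does not depend on its third argument, we say that there is \emph{no moment dependence}. In that case the perfect-foresight value is
\[
\Vpf=\max_{\xi\in\Xi}\ \E\max_{a\in A^M}\Hc\big(\xi,S(a,Y)\big)\ \ge\ V^*.
\]
Both $V^*$ and $\Vpf$ depend on $M$.

\subsection{Standing assumptions}

\begin{assumption}\label{ass}
There is an integer $L\ge1$, independent of $M$, for which the following hold.
\begin{enumerate}[label=(A\arabic*),itemsep=1pt,topsep=2pt]
\item $Y=B+J$, where $B$ is a standard Brownian motion in $\R^d$ and $J$ is an independent c\`adl\`ag process with $J_0=0$. The total variation $\Gamma$ of $J$ on $[0,1]$ has moments of all orders.
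\item $A\subset[-L,L]^{d_a}$ is nonempty, compact and convex. The map $f$ is bounded by $L$, is $L$-Lipschitz, and does not depend on $M$.
\item $\Xi\subset[-L,L]$ is nonempty and compact. The maps $\Hc$ and $\Psi$ are $L$-Lipschitz. They may depend on $M$.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. Constants $C$ depend only on $L$, the dimensions, the moments of $\Gamma$, the network depth, and any parameters shown as subscripts. With $S^0=(Y_{t_m},0)_{m=0}^M$, every action sequence satisfies
\begin{equation}\label{eq:S0}
\|S(a,Y)-S^0\|\le L.
\end{equation}

\subsection{Discussion of Assumption~\ref{ass}}

\noindent\textit{The input and the objective.}
Any constant nondegenerate covariance and any initial state reduce to our setting by an affine change of variables. The process $J$ can contain the jumps of a Kou or Merton model and a random drift. Its increments need not be independent. Condition (A3) includes expected withdrawals combined with the Conditional Value-at-Risk of a Lipschitz statistic, with the threshold restricted to a compact set. One example is the Euler scheme for the log-wealth of a retiree who holds a fixed portfolio and chooses a withdrawal rate, with the ratio of withdrawals to wealth capped.

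\medskip
\noindent\textit{The control acts only on the drift.}
In the terminology of \cite{CD}, we train the pre-decision action and keep the allocation fixed. Some restriction of this kind is necessary. Suppose instead that $W_{m+1}=W_m+a_m(B_{t_{m+1}}-B_{t_m})$ with $a_m\in\{1,2\}$, and that the reward is $W_M$. Every policy has value zero. If $N$ divides $M$, there are $2^N$ policies that depend only on time and are constant on $N$ equal intervals. Choosing $a=2$ where the sample mean of the increment is positive gives an expected empirical optimum of $\sqrt{N/(2\pi K)}$. Thus volatility control already overlearns at capacity of order $K$.

\section{Policy classes and training}

\subsection{Capacity and networks}

The \emph{capacity} of a finite class $\Pi$ of policies is $\log|\Pi|$. Up to a constant factor, this is the number of bits that specify a policy. Every architecture stored in finite precision gives such a class.

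Our main example is the following. Fix a number of hidden layers, at least six. Let $\mathcal N_n$ be the class of policies obtained by applying the Euclidean projection $\proj_A$ to a fully connected ReLU network of width $n$ with input $(t,w)$. The weights and biases lie in
\[
2^{-\beta}\Z\cap[-2^\beta,2^\beta],\qquad \beta=\lceil4\log_2n\rceil.
\]
Then $\log|\mathcal N_n|\le Cn^2\log n$ for $n\ge2$. By universal approximation \cite{LLPS} and rounding of the weights, every continuous policy is a locally uniform limit of policies $\pi_n\in\mathcal N_n$.

\subsection{Empirical objective}

Let $Y^1,\dots,Y^K$ be independent copies of $Y$, and let $\Eh$ denote the average over them. Define
\[
\Vh(\xi,\pi)=\Eh\,\Hc\big(\xi,S^\pi,\Eh\Psi(S^\pi)\big),\qquad
\Vh^*(\Pi)=\sup_{\xi\in\Xi,\,\pi\in\Pi}\Vh(\xi,\pi).
\]
The estimation error is
\[
\mathcal E(\Pi)=\E\sup_{\xi\in\Xi,\,\pi\in\Pi}\big|\Vh(\xi,\pi)-V(\xi,\pi)\big|,
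\]
with outer expectation if necessary. For $P\ge0$ put
\begin{equation}\label{eq:D}
D=P^{d/(d+2)}+\frac PM .
\end{equation}
Since $D/K=(P/K^{1+2/d})^{d/(d+2)}+P/(KM)$, we have $D/K\to0$ if and only if $P/P_c\to0$.

\section{Convergence analysis}

We split the closed-loop drift into a coarse part and oscillating parts at finer scales. The oscillating parts have little effect on most training paths, simultaneously for all policies in the class. There are few enough possible coarse parts to apply a union bound.

\subsection{Multiscale decomposition}

A \emph{field} is a bounded Borel function $g_m(w)$ of $m\in\{0,\dots,M-1\}$ and $w\in\R^d$. For $i\ge0$ let $\ell_i=2^i\sqrt h$. Starting from $m=0$, group the dates into \emph{level-$i$ periods} of $4^i$ dates. These have duration $\ell_i^2$, except that the last may be shorter. With $\chi(w)=\prod_{j=1}^d(1-|w_j|)^+$, define
\[
T_i\varphi(w)=\sum_{z\in\Z^d}\chi(w/\ell_i-z)\ \ell_i^{-d}\!\int\varphi(y)\,\chi(y/\ell_i-z)\,dy .
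\]
This operator fixes affine functions. Its kernel is symmetric, nonnegative and supported in $|w-y|_\infty\le2\ell_i$. Let $\I_i$ act on fields by averaging over the dates of each level-$i$ period and then applying $T_i$. If $|\varphi|\le1$, then $|\I_i\varphi|\le1$ and $\I_i\varphi$ is $C/\ell_i$-Lipschitz in $w$.

Fix a top level $i_*$ with $s=\ell_{i_*}\le1/2$, and write $\I_*=\I_{i_*}$. Fix also $\kappa\in(0,1/3]$ and let $R=s^{-\kappa}$. For $i\le i_*$, the operator $\I_i$ maps the fields supported in $\{|w|\le R+1\}$ into a space of dimension at most
\begin{equation}\label{eq:dim}
CR^d\ell_i^{-d-2}.
\end{equation}
We use the decomposition
\begin{equation}\label{eq:decomp}
\varphi-\I_*\varphi=(\varphi-\I_0\varphi)+\sum_{i<i_*}(\I_i\varphi-\I_{i+1}\varphi).
\end{equation}
For a scalar field with $|\varphi|\le1$, we call $\varphi-\I_0\varphi$ a \emph{detail at scale} $\ell_0$, and $\I_i\varphi-\I_{i+1}\varphi$ a detail at scale $\ell_i$. Let $p_t$ be the density of $B_t$.

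\begin{lemma}\label{lem:pot}
If $g$ is a detail at scale $\ell$, then $v_m=h\sum_{n=m+1}^{M-1}p_{t_n-t_m}*g_n$ satisfies $|v_m|+|\nabla v_m|\le C\ell$ for every $m$.
\end{lemma}

The proof is in Appendix~\ref{app:pot}.

\subsection{Averaging at moving inputs}

Group the top-level periods into \emph{blocks} of $\lceil1/s\rceil$ consecutive periods, the last block possibly shorter. There are at most $2/s$ blocks, each of duration at most $2s$. Let $\Sigma$ be the set of sequences $(\sigma_m)$ that, within each block, have a constant value $+1$ or $-1$ on an initial run of periods and vanish afterwards. The run may be empty. Then
\[
1\le\log|\Sigma|\le Cs^{-1}\log(1/s).
\]
Multiplication by $\sigma\in\Sigma$ commutes with $\I_i$ for $i\le i_*$. It therefore maps a detail to a detail at the same scale.

Let $\mathcal L$ be the set of sequences $u$ in $\R^d$ with $u_0=0$ and $|u_{m+1}-u_m|\le Lh$. For a scalar field $g$ and a sequence $x$, put
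\[
\Theta(g,x)=\max_{\sigma\in\Sigma}\ h\sum_m\sigma_mg_m(x_m),\qquad
\overline\Theta(g,Y)=\sup_{u\in\mathcal L}\Theta\big(g,(Y_{t_m}+u_m)_m\big).
\]
Both are seminorms in $g$, and $\Theta(g,W^\pi)\le\overline\Theta(g,Y)$ for every policy. For vector fields we sum these seminorms over the coordinates.

\begin{lemma}\label{lem:avg}
Let $(g^j)$ be a family of at most $e^N$ details at scale $\ell$.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item For any policies $(\pi^j)$,
\[
\E\max_j\Eh\,\Theta(g^j,W^{\pi^j})\le C\ell\sqrt{N/K+\log|\Sigma|}.
\]
\item If every $g^j$ is $\Lambda$-Lipschitz in $w$, with $\Lambda>0$, then
\[
\E\max_j\Eh\,\overline\Theta(g^j,Y)\le C\ell\sqrt{N/K+\log|\Sigma|}+C(\Lambda\ell^2)^{1/3}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $J$. Let $g$ be a detail at scale $\ell$, and let $x$ be either $W^\pi$ for a fixed policy or $(Y_{t_m}+u_m)_m$ for a fixed $u\in\mathcal L$. In both cases
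\[
x_{m+1}=x_m+e_m+B_{t_{m+1}}-B_{t_m},\qquad \sum_m|e_m|\le L+\Gamma,
\]
where $e_m$ is determined by $J$ and by $B$ up to time $t_m$. Put $U_m=hg_m+v_m$ and $U_M=0$, so that $v_m=p_h*U_{m+1}$. Telescoping gives
\[
h\sum_mg_m(x_m)=U_0(x_0)+\sum_m\big[v_m(x_m+e_m)-v_m(x_m)\big]+\mathcal M,
\]
where
\[
\mathcal M=\sum_m\big[U_{m+1}(x_{m+1})-v_m(x_m+e_m)\big].
\]
By Lemma~\ref{lem:pot}, the terms other than $\mathcal M$ total at most $C\ell(1+\Gamma)$.

The summands of $\mathcal M$ are martingale differences. The function $U_{m+1}$ is the sum of a function bounded by $2h$ and a $C\ell$-Lipschitz function. By Hoeffding's lemma, Gaussian concentration and the Cauchy--Schwarz inequality, each summand has conditional moment generating function at most $\exp(C\lambda^2(h^2+\ell^2h))$. Since $h\le\ell^2$,
\[
\E[e^{\lambda\mathcal M}\mid J]\le e^{C\lambda^2\ell^2},\qquad\lambda\in\R.
\]
Given $J^1,\dots,J^K$, an average of $K$ such variables, one for each path, has moment generating function at most $e^{C\lambda^2\ell^2/K}$. The expected maximum of $r$ such averages is thus at most $C\ell\sqrt{(\log r)/K}$.

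For (a), apply this to the details $\sigma g^j$. One index $j$ is shared by all paths and one $\sigma$ is chosen for each path, so $r\le e^N|\Sigma|^K$.

For (b), the set $\mathcal L$ contains a $\rho$-net for the maximum norm with at most $e^{C/\rho}$ points. This is the classical entropy bound for Lipschitz curves \cite{KT}. Replacing $u$ by a point of the net changes $\Theta$ by at most $\Lambda\rho$. Choosing a net point for each path multiplies $r$ by $e^{CK/\rho}$. The additional error is at most $\Lambda\rho+C\ell\rho^{-1/2}$, and we take $\rho=(\ell/\Lambda)^{2/3}$.
\end{proof}

To a policy $\pi$ we associate the localized closed-loop field
\[
\varphi^\pi_m(w)=\zeta(w)\,f\big(t_m,w,\pi(t_m,w)\big),\qquad \zeta(w)=\min\{1,(R+1-|w|)^+\}.
\]
The effective dimension \eqref{eq:D} arises in the next lemma.

\begin{lemma}\label{lem:fine}
Let $|\Pi_0|\le e^P$, where $P\ge0$. Then
\[
\E\max_{\pi\in\Pi_0}\Eh\,\Theta(\varphi^\pi-\I_*\varphi^\pi,W^\pi)\le C\big(R^{d/2}\sqrt{D/K}+s^{1/3}\big).
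\]
If the policies in $\Pi_0$ are $\Lambda$-Lipschitz in $w$, the same holds with $\overline\Theta(\,\cdot\,,Y)$ in place of $\Theta(\,\cdot\,,W^\pi)$, after adding $C(\Lambda/M)^{1/3}$ to the right-hand side.
\end{lemma}

\begin{proof}
Apply \eqref{eq:decomp} to each coordinate of $\varphi^\pi/L$. By Lemma~\ref{lem:avg}(a), the first term contributes at most
\[
C\sqrt{P/(MK)}+C\ell_0\sqrt{\log|\Sigma|}.
\]
In the Lipschitz case this term is $C(\Lambda+h^{-1/2})$-Lipschitz, and we use part (b) instead. The extra cost is $C(\Lambda h)^{1/3}+Ch^{1/6}$, and $h^{1/6}\le s^{1/3}$.

The level-$i$ term is $C/\ell_i$-Lipschitz, and we bound it by Lemma~\ref{lem:avg}(b) in two ways. First, it takes at most $e^P$ values.

Second, it belongs to the set $\mathcal K$ of all fields $\I_i\varphi-\I_{i+1}\varphi$ with $|\varphi|\le1$ and $\varphi$ supported in $\{|w|\le R+1\}$. This set is bounded, convex and symmetric. By \eqref{eq:dim}, its dimension $k$ is at most $CR^d\ell_i^{-d-2}$. The usual volume argument gives $\mathcal G\subset\mathcal K$ with $|\mathcal G|\le5^k$ and $\mathcal K\subset\mathcal G+\frac12\mathcal K$. Since $\Eh\,\overline\Theta(\,\cdot\,,Y)$ is a seminorm, its supremum over $\mathcal K$ is at most twice its maximum over $\mathcal G$.

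The level-$i$ term therefore contributes at most
\[
C\Big(R^{d/2}K^{-1/2}\min\big\{\ell_i\sqrt P,\ \ell_i^{-d/2}\big\}+\ell_i\sqrt{\log|\Sigma|}+\ell_i^{1/3}\Big).
\]
For $P>0$ the minimum decays geometrically on both sides of $\ell_i=P^{-1/(d+2)}$, so its sum over $i$ is at most $CP^{d/(2d+4)}$. For $P=0$ it vanishes. The other terms sum to at most $C\sqrt{s\log(1/s)}+Cs^{1/3}\le Cs^{1/3}$.
\end{proof}

\subsection{Comparison of the controlled state sequences}

A \emph{coarse field} is a field $F=\I_*\varphi$, where $\varphi$ takes values in $\R^{d+d_c}$ and $|\varphi|\le L$. We regard it as a function of continuous time that is constant on each $[t_m,t_{m+1})$. It is $C/s$-Lipschitz in $w$. For every input path, the equation
\[
Z(t)=z+\int_r^tF(t',W(t'))\,dt'+(Y_t-Y_r,\,0),\qquad Z=(W,Q),
\]
therefore has a unique solution $\Phi_{r,t}(z)$. Put $S^F=(\Phi_{0,t_m}(0))_{m=0}^M$. Then $\|S^F-S^0\|\le L$, and so $\|S^\pi-S^F\|\le2L$ for every policy.

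Gronwall's inequality bounds the sensitivity of this flow by $e^{C/s}$, which is too large. We use the following result instead.

\begin{theorem}[{\cite[Proposition 7]{MNP}}]\label{thm:MNP}
Let $X^x$ solve $dX=\mu(t,X)\,dt+dB$ in $\R^k$ with $X_0=x$, where $B$ is a standard Brownian motion and $\mu$ is smooth with compact support. For every $p\ge1$, the quantity $\sup_{x,\,t\le1}\E|\partial_xX^x_t|^p$ is bounded by a constant that depends only on $k$, $p$ and an upper bound for $\|\mu\|_\infty$.
\end{theorem}

Let $\omega=h+\sum_m\int_{t_m}^{t_{m+1}}|Y_t-Y_{t_m}|\,dt$, so that $\E\omega\le C\sqrt h$.

\begin{lemma}\label{lem:comp}
For each coarse field $F$ there is a set $\Omega_F$ of input paths, with $\Pp(Y\notin\Omega_F)\le C_\kappa s$, on which the following holds. For all policies $\pi,\pi_0$ and all $\delta\ge0$ such that $|\pi-\pi_0|\le\delta$ on $\{|w|\le R\}$,
\[
\|S^\pi-S^F\|\le Cs^{-\kappa}\Big(\Theta(\varphi^{\pi_0}-\I_*\varphi^{\pi_0},W^\pi)
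+h\sum_m\big\|(\I_*\varphi^{\pi_0}-F)_m\big\|_\infty+\delta+s+\frac\omega s\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the set $\Omega_F$.}
Let $B'$ be an independent Brownian motion in $\R^{d_c}$. Conditionally on $J$, the process $(W-J,Q+B')$ solves an equation with standard additive noise and drift $(t,w,q)\mapsto F(t,w+J_t)$. This change of variables does not affect the difference of two solutions. The drift is bounded by $L$ and Lipschitz in space, so the solutions for its smooth, compactly supported approximations converge pathwise. Theorem~\ref{thm:MNP} and Fatou's lemma give
\[
\E|\Phi_{r,t}(z)-\Phi_{r,t}(z')|^p\le C_p|z-z'|^p\qquad\text{for all }p\ge1.
\]
By Kolmogorov's criterion, the $(1-\kappa/4)$-H\"older seminorm of $w\mapsto\Phi_{r,t}(w,0)$ on any ball of radius $\sqrt d+2L$ has $p$th moment at most $C_{p,\kappa}$.

Let $0=\tau_0<\tau_1<\cdots$ be the endpoints of the blocks. Define $\Omega_F$ by two requirements. The first is $\sup_t|Y_t|\le R-L$. The second is that the seminorm is at most $s^{-\kappa/2}$ for all endpoints $r\le t$ and all balls centred at integer points of norm at most $R+\sqrt d$. There are at most $Cs^{-2}R^d$ such seminorms. Markov's inequality with large $p$ gives $\Pp(Y\notin\Omega_F)\le C_\kappa s$.

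We have $x^{1-\kappa/4}\le s^{-\kappa/2}(x+s^2)$ for $x\ge0$, and $\Phi_{r,t}(w,q)=\Phi_{r,t}(w,0)+(0,q)$. Hence, on $\Omega_F$,
\begin{equation}\label{eq:flow}
|\Phi_{r,t}(z)-\Phi_{r,t}(z')|\le2s^{-\kappa}\big(|z-z'|+s^2\big)
\end{equation}
whenever $r\le t$ are endpoints, $z=(w,q)$ has $|w|\le R$, and $|z-z'|\le2L$.

\emph{Step 2: local errors.}
Work on $\Omega_F$, where $|W_m^\pi|\le R$ for every $m$. Interpolate the sequence generated by $\pi$ by setting, for $t\in[t_m,t_{m+1}]$,
\[
\widetilde Z(t)=(\widetilde W(t),\widetilde Q(t))=Z_m+(t-t_m)f(t_m,W_m,a_m)+(Y_t-Y_{t_m},\,0).
\]
Then $\widetilde Z$ solves the equation for $\Phi$ with an additional forcing term $E(t)$. Writing $\varphi=\varphi^{\pi_0}$, its derivative on $(t_m,t_{m+1})$ is
\begin{align*}
E'(t)={}&\big[f(t_m,W_m,a_m)-\varphi_m(W_m)\big]+(\varphi-\I_*\varphi)_m(W_m)\\
&+(\I_*\varphi-F)_m(W_m)+\big[F_m(W_m)-F_m(\widetilde W(t))\big].
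\end{align*}
The first bracket is at most $L\delta$ in norm, and the last is at most $C(h+|Y_t-Y_{t_m}|)/s$.

Let $\epsilon_j=\sup_{\tau_j\le t\le\tau_{j+1}}|E(t)-E(\tau_j)|$. Rounding $t$ to the end of a top-level period costs at most $Cs^2$ in each block. After this rounding, the definition of $\Sigma$ bounds the total contribution of the second term by $\Theta(\varphi-\I_*\varphi,W^\pi)$. Thus $\sum_j\epsilon_j$ is at most $C$ times the parenthesis in the statement.

A block lasts at most $2s$ and $F$ is $C/s$-Lipschitz. Gronwall's inequality on one block therefore gives
\[
\big|\widetilde Z(\tau_{j+1})-\Phi_{\tau_j,\tau_{j+1}}(\widetilde Z(\tau_j))\big|\le C\epsilon_j .
\]
The left-hand side is also at most $2L$, because both drifts are bounded by $L$.

\emph{Step 3: propagation.}
At any endpoint $\tau_l$,
\[
\widetilde Z(\tau_l)-\Phi_{0,\tau_l}(0)=\sum_{j<l}\Big[\Phi_{\tau_{j+1},\tau_l}\big(\widetilde Z(\tau_{j+1})\big)-\Phi_{\tau_{j+1},\tau_l}\big(\Phi_{\tau_j,\tau_{j+1}}(\widetilde Z(\tau_j))\big)\Big].
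\]
By \eqref{eq:flow}, the norm of this sum is at most $Cs^{-\kappa}(\sum_j\epsilon_j+s)$. Within a block, $\widetilde Z(t)-\Phi_{0,t}(0)$ changes by at most $4Ls$. This proves the bound at all dates.
\end{proof}

\subsection{Vanishing estimation error}

\begin{theorem}[Uniform law of large numbers]\label{thm:est}
Let $\varepsilon\in(0,1)$, $K,M\ge1$ and $P\ge0$. With $D$ as in \eqref{eq:D}, put
\[
\eta_0=\sqrt{D/K}+K^{-1/(3d+8)}+M^{-1/8}.
\]
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item Every class $\Pi$ of at most $e^P$ Borel policies satisfies $\mathcal E(\Pi)\le C_\varepsilon\,\eta_0^{1-\varepsilon}$.
\item Let $\Pi_0$ be a class of at most $e^P$ policies that are $\Lambda$-Lipschitz in $w$, and let $\delta>0$. If each $\pi\in\Pi$ is within $\delta$ of some $\pi_0\in\Pi_0$ on $\{|w|\le1/\delta\}$, then
\[
\mathcal E(\Pi)\le C_\varepsilon\big(\eta_0+\delta+(\Lambda/M)^{1/3}\big)^{1-\varepsilon}.
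\]
\end{enumerate}
\end{theorem}

\begin{proof}
In case (i) put $\Pi_0=\Pi$, $\pi_0=\pi$, $\delta=0$ and $\eta=\eta_0$. In case (ii) put $\eta=\eta_0+\delta+(\Lambda/M)^{1/3}$. By \eqref{eq:S0} and (A3), $\mathcal E(\Pi)\le C$, so we may assume $\eta\le1/2$.

Since $\sqrt h\le\eta^4$, we can choose the top level so that $\eta^3\le s<2\eta^3$. Then
\begin{equation}\label{eq:par}
s^{1/3}\le2\eta,\qquad \sqrt h/s\le\eta,\qquad s^{-d-2}/K\le\eta^2,\qquad R\le1/\eta.
\end{equation}
In particular $|\pi-\pi_0|\le\delta$ on $\{|w|\le R\}$.

\emph{Step 1: reduction to coarse fields.}
By \eqref{eq:dim}, the set $\{\I_*\varphi^{\pi_0}:\pi_0\in\Pi_0\}$ contains an $s$-net $\mathcal F$ for the supremum norm with
\[
\log|\mathcal F|\le CR^ds^{-d-2}\log(1/s).
\]
For $\pi\in\Pi$, choose $F(\pi)\in\mathcal F$ within $s$ of $\I_*\varphi^{\pi_0}$. Hoeffding's inequality gives
\[
\E\max_{F\in\mathcal F}\Eh\,\mathbf 1\{Y\notin\Omega_F\}\le C_\kappa s+C\sqrt{\log|\mathcal F|/K}.
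\]
Apply Lemma~\ref{lem:comp} to the paths in $\Omega_{F(\pi)}$, and the bound $2L$ to the others. Lemma~\ref{lem:fine} and \eqref{eq:par} then give
\begin{equation}\label{eq:close}
\E\sup_{\pi\in\Pi}\Eh\|S^\pi-S^{F(\pi)}\|\le C_\kappa\eta_1,\qquad
\eta_1=s^{-\kappa}R^{d/2}\sqrt{\log(1/s)}\ \eta .
\end{equation}
Moving the supremum outside the expectation gives the same bound for $\sup_\pi\E\|S^\pi-S^{F(\pi)}\|$.

\emph{Step 2: Lipschitz test functions.}
Let $G(\vartheta,S)$ be $L$-Lipschitz, where $\vartheta$ ranges over a set of fixed dimension and diameter at most $C$. Fix one value $\vartheta_0$. The variables $G(\vartheta,S^F)-G(\vartheta_0,S^0)$ are bounded by $C$, and $G(\vartheta_0,S^0)$ has variance at most $C$. Apply Hoeffding's inequality over the product of $\mathcal F$ with an $s$-net of values of $\vartheta$. Together with \eqref{eq:close}, this yields
\begin{equation}\label{eq:test}
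\E\sup_{\vartheta,\,\pi\in\Pi}\big|(\Eh-\E)G(\vartheta,S^\pi)\big|\le C_\kappa\eta_1 .
\end{equation}

\emph{Step 3: the objective.}
The vector $\bar S^\pi=\E\Psi(S^\pi)$ lies within $L^2$ of $\E\Psi(S^0)$, and
\[
|\Vh(\xi,\pi)-V(\xi,\pi)|\le L\big|(\Eh-\E)\Psi(S^\pi)\big|+\big|(\Eh-\E)\Hc(\xi,S^\pi,\bar S^\pi)\big|.
\]
Apply \eqref{eq:test} to the coordinates of $\Psi$, and to $\Hc$ with $\vartheta=(\xi,\bar S)$. We obtain $\mathcal E(\Pi)\le C_\kappa\eta_1$. Finally, if $3\kappa(1+d/2)<\varepsilon$, then $\eta_1\le C_\varepsilon\eta^{1-\varepsilon}$.
\end{proof}

\begin{remark}[Real weights]
Part (ii) applies to sigmoid or ReLU networks of fixed depth and width $n$, with real weights bounded by a fixed power of $n$ and slope at most $\Lambda$ in $w$. On $\{|w|\le n\}$ the policy is a Lipschitz function of the weights, with a constant polynomial in $n$. One can therefore take $\delta=1/n$ and $P=O(n^2\log n)$. The extra terms vanish if $n\to\infty$ and $\Lambda=o(M)$. We make no claim for unrestricted real weights.
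\end{remark}

\subsection{Consistency in the joint limit}

Consider a sequence of problems with $M\to\infty$, and one policy class $\Pi$ for each. We call the classes \emph{approximating} if every continuous policy is a locally uniform limit of members of them along the sequence.

\begin{lemma}\label{lem:approx}
For approximating classes, $V^*-\sup_{\xi\in\Xi,\,\pi\in\Pi}V(\xi,\pi)\to0$.
\end{lemma}

The proof is in Appendix~\ref{app:approx}. It uses weak convergence of the closed-loop drifts, as in the continuous-time theory of \cite{Bo,PY}. We can now state the main convergence result.

\begin{theorem}[Consistency below the threshold]\label{thm:cons}
Let $K,M\to\infty$, and let $\Pi$ be finite approximating classes with
\[
\log|\Pi|=o\big(K\min\{M,K^{2/d}\}\big).
\]
Then $\E|\Vh^*(\Pi)-V^*|\to0$. Moreover, any measurable empirical maximizer $(\hat\xi,\hat\pi)$ satisfies $\E[V^*-V(\hat\xi,\hat\pi)]\to0$.
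\end{theorem}

\begin{proof}
Both expectations are at most $2\mathcal E(\Pi)$ plus the approximation error in Lemma~\ref{lem:approx}. Since $D/K\to0$ for $P=\log|\Pi|$, Theorem~\ref{thm:est}(i) gives $\mathcal E(\Pi)\to0$.
\end{proof}

\section{Overlearning above the threshold}

\subsection{Convergence to perfect foresight}

We first reduce anticipative control to a choice from a finite menu. This is a form of the classical chattering lemma, and is proved in Appendix~\ref{app:menu}.

\begin{lemma}\label{lem:menu}
For each $\gamma>0$ there are a finite set $G\subset[-L,L]^{d_a}$ of dyadic points, containing $0$, and a finite set $\mathcal U$ of step functions $[0,1]\to\proj_A(G)$, such that for all large $M$,
\[
\E\max_{a\in A^M}\min_{u\in\mathcal U}\|S(a,Y)-S(u,Y)\|\le\gamma .
\]
Here $S(u,Y)$ is generated by the actions $u(t_m)$. The sets $G$ and $\mathcal U$ do not depend on $M$.
\end{lemma}

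\begin{theorem}\label{thm:over}
Suppose there is no moment dependence, and let $\varepsilon>0$. For $K,M\ge C_\varepsilon$ there is a class $\Pi_{\rm tab}$ with $\log|\Pi_{\rm tab}|\le C_\varepsilon P_c$ such that
\[
\E\big|\Vh^*(\Pi)-\Vpf\big|\le\varepsilon\qquad\text{for every finite class }\Pi\supset\Pi_{\rm tab}.
\]
Moreover, $\Pi_{\rm tab}\subset\mathcal N_n$ whenever $n^2\ge C_\varepsilon P_c$.
\end{theorem}

\begin{proof}
Fix a small $\gamma>0$, and take $G$ and $\mathcal U$ from Lemma~\ref{lem:menu}. Choose an integer $R_0$ with $\Pp(\sup_t|Y_t|>R_0-L)\le\gamma$. Let $\theta\le\min\{\gamma,1/8\}$ be a power of two, to be chosen small in terms of $\gamma$ and $|\mathcal U|$. Throughout, $K$ and $M$ are large in terms of these quantities.

\emph{Step 1: table policies.}
Let $\ell$ be the power of two with $2^{-d}\theta<K\ell^d\le\theta$, and let $N_0=\lceil1/(\theta\ell^2)\rceil$. Put $N_1=M$ if $M\le N_0/\theta$, and $N_1=N_0$ otherwise. Introduce the coordinates
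\[
z_0=N_1t+\tfrac12,\qquad z_j=(w_j+R_0)/\ell\quad(1\le j\le d).
\]
The \emph{cells} are the unit lattice cubes of the box $[0,N_1+1]\times[0,2R_0/\ell]^d$. There are at most $C_{\gamma,\theta}P_c$ of them. On the box, define the gate
\[
\psi(z)=\Big(\sum_{j=0}^d\min\big\{1,(\dist(z_j,\Z)/\theta-1)^+\big\}-d\Big)^+,
\]
and set $\psi=0$ outside it. The gate vanishes if some coordinate is within $\theta$ of an integer. It equals one at points of the box whose coordinates are all at least $2\theta$ from the integers.

A table assigns a point of $G$ to each cell. Its policy clips each coordinate of the current entry to $[-L\psi,L\psi]$ and applies $\proj_A$. Where $\psi=0$, the action is $\proj_A(0)$. Let $\Pi_{\rm tab}$ be the class of these policies. Its capacity is at most $C_{\gamma,\theta}P_c$. Appendix~\ref{app:net} proves the inclusion in $\mathcal N_n$.

\emph{Step 2: filling the table.}
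A \emph{slab} is a set of dates with a common value of $\lfloor z_0\rfloor$. The actions in a slab depend only on the entries for that slab. Given $\mathbf u=(u^1,\dots,u^K)\in\mathcal U^K$, we can therefore fill the table in chronological order.

At the first date $m'$ of a slab, the states $W^k_{m'}$ of the training paths are already determined. Call $k$ \emph{isolated} if $|W^k_{m'}-W^j_{m'}|_\infty>4\ell$ for all $j\ne k$. For each isolated $k$, write a preimage of $u^k(t_{m'})$ in the cells of the slab that meet $\{|w-W^k_{m'}|_\infty\le\ell\}$. No cell is claimed twice. Write $0$ in the remaining cells.

At a date $m$ of this slab, path $k$ receives the action $u^k(t_m)$ unless one of the following occurs:
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item $t_{m'}<\gamma$, or $z_0$ is within $2\theta$ of an integer, or some $u\in\mathcal U$ has $u(t_m)\neq u(t_{m'})$;
\item $\sup_t|Y^k_t|>R_0-L$, or $L(t_m-t_{m'})+|Y^k_{t_m}-Y^k_{t_{m'}}|>\ell$;
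\item $k$ is not isolated at $m'$;
\item a spatial coordinate $z_j$ of $W^k_m$ is within $2\theta$ of an integer.
\end{enumerate}

Events (a) and (b) do not depend on $\mathbf u$. If $N_1=M$, then $m=m'$ and $z_0$ is a half-integer. Otherwise consecutive dates differ by less than $\theta$ in $z_0$, and a slab lasts at most $\theta\ell^2$. In either case (a) concerns a fraction at most $C\gamma$ of the dates. In (b), the Brownian increment exceeds $\ell/3$ with probability at most $C\theta$. The process $J^k$ varies by more than $\ell/3$ in at most $3\Gamma^k/\ell$ slabs, which contain a fraction at most $C\Gamma^k\theta\ell$ of the dates. So (b) also concerns an expected fraction at most $C\gamma$ of the pairs $(k,m)$.

\emph{Step 3: the controlled paths stay apart.}
Fix a deterministic $\mathbf u$ and condition on $J^1,\dots,J^K$. The drift of each path is a function of the joint past of the $K$ state sequences, and it is bounded by $L$. Let $\Pp_0$ be their joint law with zero drift. By the Gaussian shift formula, the density of their actual law relative to $\Pp_0$ has second moment at most $e^{L^2K}$. Hence every event $\mathcal B$ determined by the states satisfies
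\begin{equation}\label{eq:gir}
\Pp(\mathcal B\mid J^1,\dots,J^K)\le e^{L^2K/2}\,\Pp_0(\mathcal B)^{1/2}.
\end{equation}

Fix a date $m$ with $t_{m'}\ge\gamma$. Under $\Pp_0$, the states at either $m$ or $m'$ are independent Gaussian vectors with variance at least $\gamma$ in each coordinate. Each path satisfies (d) with probability at most $C_\gamma\theta$. The probability that at least $\gamma K$ paths do so is at most $2^K(C_\gamma\theta)^{\gamma K}$.

For (c), join two indices if their states at $m'$ are within $4\ell$ in the maximum norm. Suppose that at least $\gamma K$ indices are not isolated. Two-colouring a spanning forest gives a set of at least $\gamma K/2$ indices, each of which has a neighbour outside the set. For a fixed set, condition on the states outside it. Its members then have such neighbours independently, each with probability at most $C_\gamma K\ell^d\le C_\gamma\theta$. The total probability is at most $2^K(C_\gamma\theta)^{\gamma K/2}$.

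Apply \eqref{eq:gir} and sum over the $|\mathcal U|^K$ choices of $\mathbf u$. Choose $\theta$ so small that the result is at most $e^{-K}$. At each fixed date with $t_{m'}\ge\gamma$, with probability at least $1-e^{-K}$, at most $2\gamma K$ paths then satisfy (c) or (d), \emph{simultaneously for all} $\mathbf u$.

\emph{Step 4: conclusion.}
Let $\xi$ attain the maximum in $\Vpf$, and let $u^k$ maximize $\Hc(\xi,S(u,Y^k))$ over $\mathcal U$. Let $\hat\pi$ be the policy built from these anticipative choices. By Steps 2 and 3, the expected fraction of pairs $(k,m)$ at which the action differs from $u^k(t_m)$ is at most $C\gamma$. Since $f$ is bounded and Lipschitz in $w$, Gronwall's inequality gives
\[
\E\,\frac1K\sum_k\|S^{\hat\pi}(Y^k)-S(u^k,Y^k)\|\le C\gamma .
\]
With Lemma~\ref{lem:menu}, this shows that $\E\Vh^*(\Pi)\ge\Vpf-C\gamma$.

In the other direction, $\Vh^*(\Pi)\le\widehat U:=\max_\xi\Eh\max_a\Hc(\xi,S(a,Y))$. The inner maximum is $L$-Lipschitz in $\xi$ and has variance at most $C$, by \eqref{eq:S0}. Hence $\E|\widehat U-\Vpf|\le\gamma$ for large $K$, uniformly in $M$. Therefore
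\[
\E|\Vh^*(\Pi)-\Vpf|\le\E[\widehat U-\Vh^*(\Pi)]+\E|\widehat U-\Vpf|\le C\gamma,
\]
and we take $\gamma=\varepsilon/C$.
\end{proof}

\subsection{The threshold}

\begin{corollary}\label{cor:iff}
Suppose there is no moment dependence and $\liminf_{M\to\infty}(\Vpf-V^*)>0$. As $K,M\to\infty$,
\[
\sup_{\log|\Pi|\le P}\mathcal E(\Pi)\to0\qquad\text{if and only if}\qquad P=o\big(K\min\{M,K^{2/d}\}\big).
\]
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:est}(i). Conversely, suppose that $P/P_c$ is bounded away from zero and $\Vpf-V^*\ge2\varepsilon$ along a subsequence. Let $K'=\lfloor\lambda K\rfloor$. For a sufficiently small fixed $\lambda\in(0,1)$, the class in Theorem~\ref{thm:over} for $K'$ paths has capacity at most $P$. On $K'$ paths this class satisfies $\E\sup(\Vh-V)\ge\Vpf-\varepsilon-V^*\ge\varepsilon$. Condition on the first $K'$ of the $K$ paths. Jensen's inequality then gives $\mathcal E(\Pi_{\rm tab})\ge\varepsilon K'/K$, which does not tend to zero.
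\end{proof}

The gap hypothesis holds already for $d=1$, $J=0$, $b=a\in[-1,1]$ and $\Hc=-|W_M|$. With foresight the loss is $(|B_1|-1)^+$, and no policy does better on any path. By \eqref{eq:gir} with $K=1$, every policy satisfies $\Pp(|W_M|\le r)\le C\sqrt r$. Hence $\Vpf-V^*\ge r(\Pp(|B_1|\le1)-C\sqrt r)$, which is positive for small $r$ and does not depend on $M$.

\begin{corollary}[Neural network policies]\label{cor:nn}
Let $n,K,M\to\infty$, with $P_c$ as in \eqref{eq:Pc}.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item If $n^2\log n/P_c\to0$, then $\E|\Vh^*(\mathcal N_n)-V^*|\to0$, and empirical maximizers are asymptotically optimal.
\item If $n^2/P_c\to\infty$ and there is no moment dependence, then $\E|\Vh^*(\mathcal N_n)-\Vpf|\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The classes $\mathcal N_n$ are approximating and have capacity at most $Cn^2\log n$. Apply Theorem~\ref{thm:cons} for (i) and Theorem~\ref{thm:over} for (ii).
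\end{proof}

Finally, the term $\sqrt{D/K}$ in Theorem~\ref{thm:est} cannot be replaced by one of smaller order.

\begin{proposition}\label{prop:rate}
For each $d$ there is a problem satisfying Assumption~\ref{ass} in which every policy has value zero and the following holds. For all $M\ge16$ and $K,P\ge1$, some class with $\log|\Pi|\le CP$ satisfies
\[
\E\Vh^*(\Pi)\ge C^{-1}\min\big\{1,\sqrt{D/K}\big\}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:rate}.

\section{Conclusion and future work}

For bounded drift control with additive nondegenerate noise and many intervention times, the number of paths needed to control every class of capacity $P$ has order $P^{d/(d+2)}+P/M$, at a fixed accuracy. With many more paths, the empirical objective is uniformly accurate however discontinuous the policies are. With many fewer, and without moment dependence, some class of that capacity reproduces perfect foresight on the sample. For a scalar state and sufficiently frequent interventions, the critical sample size is the cube root of the capacity.

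Several questions remain. We do not claim that the terms $K^{-1/(3d+8)}$ and $M^{-1/8}$ in Theorem~\ref{thm:est} are optimal. The upper bound matches Proposition~\ref{prop:rate}, up to the exponent $1-\varepsilon$, only when $\sqrt{D/K}$ dominates them. State-dependent volatility, including a smooth allocation policy trained together with the withdrawals, would require a replacement for the set $\mathcal L$ in Lemma~\ref{lem:avg}. We also do not address whether gradient methods find the empirical optimum, although the uniform bound applies to whichever policy in the class they return.

\appendix

\section{Proof of Lemma~\ref{lem:pot}}\label{app:pot}

A detail is either of the form $\varphi-\I_i\varphi$ or a difference of two such fields at adjacent levels. It suffices to treat $g=\varphi-\I_i\varphi$ with $\ell=\ell_i\le1$.

Fix $m$ and $w$. For $n>m$ let $k_n(y)=\partial^\alpha p_{t_n-t_m}(w-y)$, where $|\alpha|=j\in\{0,1\}$. We must bound $h\sum_{n>m}\int g_nk_n$. Since $\|k_n\|_{L^1}\le C(t_n-t_m)^{-j/2}$, the level-$i$ period containing $m$ and the next one together contribute at most $C\ell^{2-j}$.

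The $q$th period after these two starts at least $r=q\ell^2$ after $t_m$. Let $\bar k$ be the average of $k_n$ over this period. By the symmetry of $T_i$, its contribution is
\[
h\sum_n\int\varphi_n\,(k_n-T_i\bar k),
\]
with the sum taken over the period. The bound $\|\partial_t\partial^\alpha p_t\|_{L^1}\le Ct^{-1-j/2}$ gives $\|k_n-\bar k\|_{L^1}\le C\ell^2r^{-1-j/2}$. Since $T_i$ fixes affine functions, Taylor's formula gives
\[
|\bar k-T_i\bar k|(y)\le C\ell^2\sup_{|y'-y|_\infty\le2\ell}|\nabla^2\bar k(y')|.
\]
Because $\ell\le\sqrt r$, the integral of the right-hand side is also at most $C\ell^2r^{-1-j/2}$. The period therefore contributes at most $C\ell^{2-j}q^{-1-j/2}$. Summing over $1\le q\le\ell^{-2}$ gives $C\ell$ for $j=1$, and $C\ell^2(1+\log(1/\ell))\le C\ell$ for $j=0$. \qed

\section{Proof of Lemma~\ref{lem:approx}}\label{app:approx}

For a policy $\pi$ used at $M$ dates, put $f^\pi(t,w)=f(t_m,w,\pi(t_m,w))$ for $t\in[t_m,t_{m+1})$. These functions lie in a ball of $L^\infty([0,1]\times\R^d)$, which is compact and metrizable in the weak-$*$ topology. Let $(\xi_M,\pi_M)$ be $1/M$-optimal. It suffices to prove the claim along a subsequence on which $f^{\pi_M}$ has a weak-$*$ limit $f^\infty$.

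Because $A$ is convex, mollification shows that every Borel policy is an almost everywhere limit of continuous policies. Apply this to $\pi_M$, made constant in time between dates, and use the Lipschitz continuity of $f$. It follows that $f^\infty$ is in the weak-$*$ closure of the functions $f(t,w,\alpha(t,w))$ with $\alpha$ a continuous policy. Each of these is a locally uniform limit of functions $f^{\pi}$ with $\pi$ in the approximating classes. A diagonal choice gives policies $\pi'_M$ in those classes with $f^{\pi'_M}-f^{\pi_M}\to0$ in the weak-$*$ topology.

Fix a small $s_0$ and take $\kappa=1/6$. For each large $M$ choose the top level so that $s_0\le s<2s_0$, and let $F=\I_*\varphi^{\pi_M}$. On a full period, each coefficient of $\I_*\varphi^{\pi'_M}-F$ is the integral of $f^{\pi'_M}-f^{\pi_M}$ against a function
\[
s^{-d-2}\,\mathbf 1_{[r,r+s^2)}(t)\,\zeta(w)\,\chi(w/s-z).
\]
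For fixed $s_0$ these functions form a relatively compact subset of $L^1$. The coefficients therefore tend to zero uniformly. The last period has duration at most $s^2$, so
\[
h\sum_m\|(\I_*\varphi^{\pi'_M}-F)_m\|_\infty\le2Ls^2+o(1).
\]
Apply Lemma~\ref{lem:comp} with this $F$ to each of $\pi_M$ and $\pi'_M$, taking $\pi_0=\pi$ and $\delta=0$. Use Lemma~\ref{lem:fine} with $K=1$ and $P=0$. This gives
\[
\limsup_M\E\|S^{\pi_M}-S^{\pi'_M}\|\le Cs_0^{1/6}.
\]
Let $s_0\to0$. By (A3), $V(\xi_M,\pi_M)-V(\xi_M,\pi'_M)\to0$. \qed

\section{Proof of Lemma~\ref{lem:menu}}\label{app:menu}

Let $N$ be a power of two, let $G=N^{-1}\Z^{d_a}\cap[-L,L]^{d_a}$, and let $A_0=\proj_A(G)$. The set $A_0$ is a $C/N$-net of $A$. Split $[0,1]$ into $N$ equal intervals, and split each of these into $N|A_0|$ equal parts. Let $\mathcal U$ consist of the $A_0$-valued functions that are constant on each part.

Given $a$, round its entries to $A_0$. For large $M$ there is a $u\in\mathcal U$ with the following property. In each of the $N$ intervals, the sequence $u(t_m)$ spends the same time at each point of $A_0$ as the rounded sequence, up to $2/(N^2|A_0|)$.

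Let $W$ be the state generated by $a$. Freezing $(t,W)$ at the first date of each interval gives
\[
\max_n\Big|h\sum_{m<n}\big[f(t_m,W_m,a_m)-f(t_m,W_m,u(t_m))\big]\Big|
\le\frac CN\Big(1+\sum_{j=1}^N\operatorname{osc}_jY\Big),
\]
where $\operatorname{osc}_jY$ is the oscillation of $Y$ on the $j$th interval. By Gronwall's inequality, the same bound with a larger constant holds for $\|S(a,Y)-S(u,Y)\|$. It does not depend on $a$, and its expectation is at most $C/\sqrt N$. Choose $N$ large. \qed

\section{Network realization of the table policies}\label{app:net}

Let $\nu$ be the least power of two for which $\nu^2$ is at least the number of cells. A continuous piecewise linear function of one variable with $O(\nu)$ pieces is computed by one hidden layer of $O(\nu)$ ReLU units. Values pass through a layer by the identity $x=x^+-(-x)^+$. Let $\mathrm{st}$ be the continuous staircase that equals $j$ on $[j,j+1-\theta/\nu]$ for $0\le j<\nu$, is linear between these intervals, and is constant beyond them.

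Wherever $\psi>0$, each $z_j$ lies in $[0,\nu^2)$ at distance more than $\theta$ from $\Z$. At such points the following computations are exact.
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item Layers 1 and 2 compute $y_j=\mathrm{st}(z_j/\nu)$ and $\lfloor z_j\rfloor=\nu y_j+\mathrm{st}(z_j-\nu y_j)$. The index $\iota\in\{0,\dots,\nu^2-1\}$ of the cell is a linear combination of these integers, with integer coefficients at most $\nu^2$.
\item Layer 3 computes $r=\mathrm{st}(\iota/\nu)$ and $r'=\iota-\nu r$.
\item Layer 4 computes $|r-i|$ and $(1-|r'-j|)^+$ for $0\le i,j<\nu$.
\item For each action coordinate, arrange the table as a matrix $(\mathsf T_{ij})$. Layer 5 computes
\[
\sum_i\Big(\sum_j(\mathsf T_{ij}+L)(1-|r'-j|)^+-2L|r-i|\Big)^+-L=\mathsf T_{rr'} .
\]
\end{itemize}

The gate is computed exactly everywhere. Clip $z_j$ to its range in the box, whose endpoints are integers, and use $\dist(z,\Z)=\dist(\dist(z,\nu\Z),\Z)$. Each summand in $\psi$ is then a composition of two functions with $O(\nu)$ pieces, so $\psi$ is available after layer 3.

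If $x$ is the output of layer 5, layer 6 returns $(x+L\psi)^+-(x-L\psi)^+-L\psi$. This is the required clipping. It is zero when $\psi=0$, whatever the value of $x$. Further layers pass the result through.

The width is at most $C\nu$. All weights are dyadic, with absolute value at most $C_{\gamma,\theta}\nu^3$ and denominator at most $C_{\gamma,\theta}\nu$. Hence $\Pi_{\rm tab}\subset\mathcal N_n$ for $n\ge C_{\gamma,\theta}\nu$. Since $\nu^2\le C_{\gamma,\theta}P_c$, the inclusion in Theorem~\ref{thm:over} follows. \qed

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

Take $J=0$, $b=0$, $c=a$ and $A=[-1,1]$. Let $m_0=\lfloor M/2\rfloor$ and let $[x]$ denote clipping to $[-1,1]$. Set $\Hc=[Q_{m_0}]\,e$, where $e$ is the clipped first coordinate of $W_M-W_{m_0}$. The variable $e$ is symmetric and independent of the path up to $m_0$. Every policy therefore has value zero.

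Define $\ell\le1$ by $\ell^{-d}=\min\{D,K\}$, and let $j=\max\{1,\lfloor M\ell^2/8\rfloor\}$. Take $\lfloor M/(8j)\rfloor$ disjoint groups of $j$ consecutive dates in $[M/4,m_0)$, and $\lfloor1/\ell\rfloor^d$ disjoint cubes of side $\ell$ in $[0,1]^d$. Their products form at most $CD\min\{M,D^{2/d}\}\le CP$ cells. Let $\Pi$ consist of the policies with a constant value $\pm1$ on each cell and value $0$ elsewhere.

For a given cell, let $O_k$ be $h$ times the number of dates that path $k$ spends in it, and let $X=\sum_ke_kO_k$. Then $\Vh^*(\Pi)=K^{-1}\sum_{\rm cells}|X|$.

We have $O_k\le jh$ and $\E O_k\ge jh\ell^d/C$. Also $\Pp(O_k>0)\le C\ell^d$, because the state has a bounded density at the first date of the group and $(j-1)h\le\ell^2$. By the Cauchy--Schwarz inequality, $\E O_k^2\ge(jh)^2\ell^d/C$. Since $K\ell^d\ge1$,
\[
\E X^2\ge K(jh)^2\ell^d/C,\qquad
\E X^4\le3(\E X^2)^2+(jh)^2\E X^2\le C(\E X^2)^2.
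\]
H\"older's inequality gives $\E|X|\ge jh\sqrt{K\ell^d}/C$. There are at least $\ell^{-d}/(Cjh)$ cells, so $\E\Vh^*(\Pi)\ge C^{-1}\sqrt{\ell^{-d}/K}$. \qed

\end{document}
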